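# The Limits of Heuristic Learnability: Membership Queries and Massart Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

When does the hardness of learning a *random* concept coincide with cryptography? Nanashima (2021) proved that auxiliary-input one-way functions (AIOWFs) exist if and only if some efficiently evaluated class is not heuristically PAC (heurPAC) learnable from noiseless random examples. We show how far relativizing proofs can extend this equivalence in two directions. Let $s$ be the length of the target's representation.

First, we allow membership queries. The equivalence survives $s^{1-\alpha}$ queries for every constant $\alpha>0$. In contrast, relative to an oracle, AIOWFs exist while every efficiently evaluated class is weakly heurPAC learnable with $s$ nonadaptive queries, and strongly learnable with polynomially many. This learner uses no examples and needs only error-prone heuristics for NP. Relative to another oracle, learning with queries is hard although no infinitely-often one-way function exists.

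Second, we allow label noise that depends on the input but not on the target. Without AIOWFs, every efficiently evaluated class is learnable to any fixed accuracy, for large $s$, when the reliability of the labels has relative variance $O(\log s/s)$ and a roughly known, at least inverse-polynomial mean. For every noise law with such a mean and relative variance $\omega(\log s/s)$, we construct an oracle without AIOWFs under which some class defeats all uniform polynomial-time learners on infinitely many lengths. In particular, the threshold for Massart noise is $\Theta(\sqrt{\log s/s})$, although random classification noise of any constant rate below $1/2$ is harmless.

**Keywords:** PAC learning, average-case learnability, membership queries, Massart noise, oracle separations.

## 1. Introduction

Does every failure to learn give us cryptography, and does all cryptography obstruct learning? For worst-case PAC learning, the first question faces an oracle barrier (Xiao, 2009). For random targets and samplable examples, both questions have positive answers (Blum et al., 1994).

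Nanashima (2021) introduced the heurPAC model, in which the target is random but the example distribution is arbitrary, and proved two characterizations.

- **(N1)** An AIOWF exists iff some class is not heurPAC learnable, iff some class is not even weakly heurPAC learnable (Corollary 10 of that paper).
- **(N2)** An infinitely-often one-way function (io-OWF) exists iff some class is not heurPAC learnable on the uniform distribution. This remains true with membership queries (Corollary 11).

Membership queries appear in (N2) but are missing from (N1). Both statements also assume correct labels, and that paper leaves richer settings, such as agnostic learning, as a future direction. We show that (N1) tolerates a limited number of queries and a limited amount of noise. Beyond these limits, each of its two implications fails relative to an oracle.

### 1.1. This Work: HeurPAC Learning with Queries or Noise

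Throughout, a *class* consists of functions $f_u:\{0,1\}^n\to\{0,1\}$, indexed by $u\in\{0,1\}^{s(n)}$, such that $f_u(x)$ is computable from $(u,x)$ in polynomial time. All algorithms are uniform and randomized. Relative to an oracle, classes, learners, hypotheses and cryptographic functions may all query it.

**Definition 1 (Nanashima, 2021)** *A heurPAC learner receives $n,s,\epsilon,\delta,\eta$ and examples $(x,f_u(x))$ with $x\sim D$, and runs in time $\mathsf{poly}(n,s,1/\epsilon,1/\delta,1/\eta)$. For every $D$, and for all but an $\eta$ fraction of the strings $u$, it outputs with probability at least $1-\delta$ a circuit $h$ with $\Pr_{x\sim D}[h(x)\ne f_u(x)]\le\epsilon$.*

*A weak learner need only achieve this for some parameters with $1/2-\epsilon,\ 1-\delta,\ 1-\eta\ge1/\mathsf{poly}(n,s)$.*

A learner with *membership queries* may also request $f_u(x)$ at points of its choice. For noise we use the following model.

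**Definition 2 (Oblivious noise)** *A reliability function is a map $c:\{0,1\}^n\to[-1,1]$, fixed together with $D$ before the target is drawn. The label of each example $x$ is flipped independently with probability $(1-c(x))/2$. The mean and the dispersion of $c$ are*
$$\bar c=\mathrm E_D[c],\qquad \Delta=\mathrm{Var}_D[c]/\bar c^{\,2}.$$
*The learner receives $b\in(0,1]$ with $b\le\bar c\le3b$ and may take time polynomial in $1/b$. Its error is still measured against $f_u$.*

Random classification noise (Angluin and Laird, 1988) is the case $\Delta=0$. *Massart noise* with bound $\beta$ (Massart and Nédélec, 2006) is the case where every flip probability is at most $\beta$.

### 1.2. Comparison with Related Work

Angluin and Kharitonov (1995) used signatures to make membership queries useless, assuming one-way functions. AIOWFs already make *worst-case* learning hard even with queries (see Applebaum et al., 2008), because the hard auxiliary input can be placed in the target. For a random target it must be placed in the examples, and a learner with queries can replace it.

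Hirahara and Nanashima (2021) obtained worst-case learners from *errorless* heuristics for NP, an assumption that also rules out AIOWFs. Hirahara and Nanashima (2022) constructed an oracle under which NP has *error-prone* heuristics and AIOWFs exist. In that world, both worst-case learning with queries and average-case learning without queries are hard. We use their oracle and show that average-case learning with queries is easy in it.

Hirahara and Nanashima (2023) showed that the absence of io-OWFs yields average-case agnostic learning when the whole learning problem, including its noise, is drawn by an efficient sampler. Our noise lower bound shows that a relativizing proof cannot drop this condition, even for Massart noise computed from $\omega(\log n)$ bits of advice. The separation of Xiao (2009) concerns worst-case targets, whereas ours makes almost every target hard. See Goldberg et al. (2026) for a survey of this area.

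## 2. Our Results

Our first theorem is a query learner whose guarantee holds at every point, and hence under every example distribution.

**Theorem 3** *Assume $\mathsf{DistNP}\subseteq\mathsf{HeurBPP}$. For every class there is an algorithm that, given $n,s,q,k$, runs in time $\mathsf{poly}(n,s,q,k)$, draws no examples, makes at most $q$ nonadaptive membership queries to $f_u$, and outputs $u'$ such that for every $x\in\{0,1\}^n$,*
$$\Pr_{u,\mathrm{coins}}[f_{u'}(x)\ne f_u(x)]\le\frac{s}{2(q+1)}+\frac1k .$$
*This holds relative to every oracle.*

This locates the number of queries at which (N1) stops holding.

**Theorem 4**

1. *For every constant $\alpha>0$ and relative to every oracle, an AIOWF exists iff some class is not weakly heurPAC learnable with $s^{1-\alpha}$ membership queries.*
2. *Relative to some oracle, an AIOWF exists, yet every class is weakly heurPAC learnable with $s$ nonadaptive membership queries and heurPAC learnable with $\lceil s/(\epsilon\delta\eta)\rceil$ of them.*
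3. *Relative to some oracle, no io-OWF exists, yet some class is not weakly heurPAC learnable with any polynomial number of membership queries.*

By (N1) and (N2), hardness with queries follows from an io-OWF and implies an AIOWF. Items 2 and 3 show that no relativizing proof reverses either implication.

We turn to noise, where the relevant quantity is the dispersion.

**Theorem 5** *Assume that no AIOWF exists, and let $K>0$ be a constant. Every class is heurPAC learnable under all oblivious noise with*
$$\Delta\le\epsilon\cdot\min\{1/54,\ K\ln s/s\}.$$
*This holds relative to every oracle.*

The next theorem shows that $\log s/s$ is optimal, whatever the shape of the noise.

**Theorem 6** *Let $\mathcal N_n$ be distributions on the multiples of $2^{-n}$ in $[-1,1]$, with mean at least $1/\mathsf{poly}(n)$ and dispersion $\omega(\log n/n)$. Let $\kappa(n)\le n$ be an integer with $\kappa(n)=\omega(\log n)$. There are an oracle, a class with $s(n)=n$, an infinite set $I\subseteq\mathbb N$, and functions $c_n:\{0,1\}^n\to\mathrm{supp}\,\mathcal N_n$ for $n\in I$, such that relative to the oracle:*

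1. *No AIOWF exists.*
2. *The function $c_n$ is computable in polynomial time from $\kappa(n)$ bits of advice. Under the uniform distribution, its mean and dispersion are $1\pm o(1)$ times those of $\mathcal N_n$.*
3. *Every uniform polynomial-time algorithm, given $1^n$ and uniform examples of $f_u$ with reliability $c_n$, outputs $h$ with*
$$\mathrm E_{u,h}\Big[\big(\mathrm E_x(-1)^{h(x)+f_u(x)}\big)^2\Big]=n^{-\omega(1)}\qquad(n\in I).$$

**Corollary 7** *Fix the accuracy $\epsilon$, and consider Massart noise with bound $\beta\le1/3$ as $s\to\infty$. If $\beta=O(\sqrt{\log s/s})$, the absence of AIOWFs makes every class heurPAC learnable. If $\beta=\omega(\sqrt{\log s/s})$, this implication fails relative to an oracle, even for weak learning on the uniform distribution.*

Thus there is a relativized world in which every class can be learned when each label is flipped with probability exactly $1/3$. In the same world, *removing* the noise from about half of the inputs, chosen before the target is drawn, makes some class unlearnable.

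## 3. Discussion and Future Directions

Our negative results are relativization barriers. They do not assert that either extension of (N1) is false in the unrelativized world. If one-way functions exist, both extensions hold trivially.

Three questions remain. Is the hardness of heurPAC learning with queries equivalent to a natural primitive between AIOWFs and io-OWFs? Can $s^{1-\alpha}$ in Theorem 4 be raised to $(1-o(1))s$? Can Theorem 6 be extended to all large lengths and to nonuniform learners? The last question needs a different oracle, since ours gives an NP solver to any algorithm with suitable advice.

## 4. Overview of Techniques

### 4.1. Learning with Membership Queries

An error-prone heuristic can be trusted on instances that we sample ourselves, but not on instances built from an arbitrary $D$. We therefore ignore the examples. We choose a tuple $X$ of queries that nearly maximizes the entropy of $f_u(X)$ minus a price $\beta$ per query. No further point can then have conditional entropy much above $\beta$, so a random concept consistent with the answers predicts well at each point. This use of entropy follows Haussler et al. (1994).

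Building $X$ greedily would feed the heuristic its own outputs, and the exponent of the running time could grow at each step. Instead, we use the entropy test of Goldreich et al. (1999) to express the entire choice of $X$ as NP search on uniformly random instances.

### 4.2. Hardness under Noise without Cryptography

The class is a random table $R$ whose rows are the concepts. Our oracle contains a purported NP solver. Anyone who exhibits a satisfying assignment that this solver missed gains access to a true NP solver. This rule alone eliminates AIOWFs. It remains to design a solver that the learner never catches in a mistake and that reveals nothing about the target.

For each target $u$, consider an ideal world with a correct recursive NP solver, but with row $u$ resampled. Such worlds, and their analysis through constant-depth circuits, appear in Aaronson et al. (2022) and Kretschmer et al. (2023). Learning $f_u$ there is impossible.

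One oracle must imitate all these worlds at once. On each query, ours guesses the target from its posterior distribution and answers as that target's ideal world would. The danger is that two learners ask the same query about row $u$: one holds noisy labels of $f_u$, while the other has a different target and simply read the row. The second learner does not know which inputs are reliable. A hypercontractive inequality shows that it can rarely imitate the first. This step is inspired by the bound of Bogdanov and Mossel (2011) on extracting common randomness.

## Organization of Appendices

Appendix A collects the known results that we use. Appendix B proves Theorems 3 and 4, and Appendix C proves Theorem 5. Appendix D proves Theorem 6 and Corollary 7.

## Appendix A. Preliminaries

An *auxiliary-input function* is a polynomial-time computable family $g_z(r)$ whose input and output lengths depend only on $|z|$. It is an AIOWF if, for every polynomial $p$, every polynomial-time algorithm inverts $g_z$ on a uniform input with probability below $1/p(|z|)$ for infinitely many $z$. Restricting $z$ to unary strings defines an io-OWF.

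The inclusion $\mathsf{DistNP}\subseteq\mathsf{HeurBPP}$ says that every NP language, under every polynomial-time samplable distribution, can be decided with error $1/k$ in time $\mathsf{poly}(n,k)$.

We write $\mathrm{corr}(h,f)=\mathrm E_{x\sim D}(-1)^{h(x)+f(x)}$. A weak learner achieves $\mathrm E[\mathrm{corr}^2]\ge1/\mathsf{poly}(n,s)$. Shannon entropy in bits is denoted by $H$. We pack several unary parameters into one with a pairing function.

Facts 1–4 have relativizing proofs.

**Fact 1 (Yao, 1982; Impagliazzo and Luby, 1989)** *(a) If no AIOWF exists, every auxiliary-input function can be inverted, for every $z$, with failure probability at most $1/k$ in time $\mathsf{poly}(|z|,k)$.*

*(b) If no io-OWF exists, then for unary $z$ there is an inverter $A$ running in time $\mathsf{poly}(|z|,k)$ for which $(A(g_z(r)),g_z(r))$ is within statistical distance $1/k$ of $(r,g_z(r))$.*

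**Fact 2 (Goldreich et al., 1986; Håstad et al., 1999)** *If an AIOWF exists, there is a polynomial-time family $F_z:\{0,1\}^{|z|}\times\{0,1\}^{|z|}\to\{0,1\}$ such that no polynomial-time algorithm distinguishes $F_z(\mathrm{key},\cdot)$, with a uniform key, from a random function with inverse-polynomial advantage for all but finitely many $z$.*

**Fact 3 (Ben-David et al., 1992; see Bogdanov and Trevisan, 2006)** *If $\mathsf{DistNP}\subseteq\mathsf{HeurBPP}$, then no io-OWF exists. Moreover, every NP search problem has an algorithm that, on a uniform instance $y\in\{0,1\}^m$, runs in time $\mathsf{poly}(m,k)$ and misses an existing witness with probability at most $1/k$.*

**Fact 4 (Goldreich et al., 1999)** *Given a circuit sampling a distribution $Y$, a rational $a$, and integers $1/\xi$ and $\ell$ in unary, one can construct in polynomial time a circuit $Z$ with the following properties. If $H(Y)\ge a+\xi$, its output is $2^{-\ell}$-close to uniform. If $H(Y)\le a-\xi$, its range has density at most $2^{-\ell}$.*

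The original statement has gap $1$. The gap $\xi$ follows by taking $O(1/\xi)$ independent copies of $Y$.

**Fact 5 (Hirahara and Nanashima, 2022)** *Relative to some oracle, $\mathsf{DistNP}\subseteq\mathsf{HeurP}$ and an AIOWF exists.*

**Fact 6 (Linial et al., 1993)** *If a Boolean function $f$ has an unbounded fan-in circuit of depth $d$ and size $M$, then $\sum_{|S|>t}\widehat f(S)^2\le2M\cdot2^{-t^{1/d}/20}$.*

## Appendix B. HeurPAC Learning with Membership Queries

### B.1. A Proof of Theorem 3

Let $\xi=1/(5k)$ and $\beta=(s+3\xi)/(q+1)$. For a tuple $X$ of at most $q+1$ points and a uniform $u$, define
$$\Phi(X)=H(f_u(X))-\beta|X|,$$
and let $X^*$ maximize $\Phi$.

**Claim 1** *In polynomial time and without membership queries, we can find, with probability at least $1-\xi$, a tuple $X$ with $\Phi(X)>\Phi(X^*)-3\xi$.*

**Proof** Consider all pairs $(j,a)$ where $0\le j\le q+1$ and $a\in[-\xi,s]$ is a multiple of $\xi$. Let $M$ be their number, and choose a polynomially large $\ell$ with $M2^{n(q+1)-\ell}\le\xi/3$. Let $Z_{X,a}$ be the circuit of Fact 4 for the distribution $f_u(X)$. By appending uniform output bits, we give all these circuits the same output length.

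For each $(j,a)$, draw a uniform string $y$ and search for $(X,r)$ with $|X|=j$ and $Z_{X,a}(r)=y$. Apart from unary parameters, the instance is uniform, so Fact 3 applies with failure probability $\xi/3$. Among the valid solutions found, return one that maximizes $a-\beta j$.

By a union bound over $(j,a,X)$, except with probability $\xi/3$, every valid solution satisfies $H(f_u(X))>a-\xi$. Let $a^*$ be the largest multiple of $\xi$ that is at most $H(f_u(X^*))-\xi$. Except with probability $2\xi/3$, the instance for $(|X^*|,a^*)$ has a solution and the search finds one. In that case the returned tuple satisfies
$$\Phi(X)>a-\xi-\beta j\ge a^*-\xi-\beta|X^*|>\Phi(X^*)-3\xi.\qquad∎$$

Let $X$ be as in the claim. The empty tuple has value $0$, so $\Phi(X)>-3\xi$. A tuple of length $q+1$ has value at most $s-\beta(q+1)=-3\xi$, so $|X|\le q$. Thus every extension $(X,x)$ is admissible, and
$$H(f_u(x)\mid f_u(X))=\Phi(X,x)-\Phi(X)+\beta<\beta+3\xi.\tag{1}$$

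Write $X(\rho)$ for the tuple found with coins $\rho$. Replace it by the empty tuple if the search returns nothing or returns $q+1$ points. The learner queries $X(\rho)$ and applies Fact 1(b), with error $\xi$, to the function
$$(\rho,u)\mapsto(\rho,f_u(X(\rho))).$$
Up to statistical distance $\xi$, the resulting $u'$ is an independent copy of $u$ conditioned on $\rho$ and the answers.

Fix $x$, and let $p$ be the conditional probability that $f_u(x)=1$. An independent copy errs with probability $2p(1-p)$, which is at most half the binary entropy of $p$. By (1), the total error is at most
$$\frac{\beta+3\xi}2+2\xi\le\frac s{2(q+1)}+5\xi.\qquad∎$$

### B.2. A Proof of Theorem 4

**Item 1.** If no AIOWF exists, (N1) gives learners that make no queries. So does Theorem 5 with $c\equiv1$.

Conversely, take $F$ from Fact 2 and an integer $d>1/\alpha$. At input length $2\lambda$, let $u$ encode a polynomial $p_u$ of degree at most $q=\lambda^d$ over $\mathbb F_{2^\lambda}$, and set
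$$f_u(z,x)=F_z(p_u(z),x).$$
At odd lengths the class is constant. Since $s=(q+1)\lambda$, we have $s^{1-\alpha}\le q$ for large $\lambda$.

Suppose this class has a weak learner that makes $s^{1-\alpha}$ queries. Given $z$ and access to a function $\phi$, run the learner with $D$ uniform on $\{z\}\times\{0,1\}^\lambda$. Label each point $(z,x)$ by $\phi(x)$. For every other prefix $z'$ that the learner queries, use $F_{z'}$ with an independent key, retained for that prefix. Finally, test on polynomially many fresh points whether the hypothesis predicts $\phi$ with at least half the promised advantage.

The values of $p_u$ are $(q+1)$-wise independent. Hence the simulation is exact when $\phi=F_z(\mathrm{key},\cdot)$, and the test passes with inverse-polynomial probability. When $\phi$ is random, it passes with negligible probability. This holds for all long $z$ and contradicts Fact 2.

**Item 2.** Apply Theorem 3 relative to the oracle of Fact 5. With $q=\lceil s/(\epsilon\delta\eta)\rceil$ and $k=\lceil2/(\epsilon\delta\eta)\rceil$, the expected error under any $D$ is at most $\epsilon\delta\eta$. Two applications of Markov's inequality give Definition 1.

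With $q=s$ and $k=4(s+1)$, the expected error is at most $1/2-1/k$. So the error is at most $1/2-1/(2k)$ with probability at least $1/k$. For at least a $1/(2k)$ fraction of the targets, it is therefore this small with probability at least $1/(2k)$.

**Item 3.** We use the standard device of hiding a random function behind a secret prefix. For each $\lambda$, draw a uniform $z_\lambda\in\{0,1\}^\lambda$. For $z,u,x\in\{0,1\}^\lambda$, let $G(z,u,x)$ be an independent uniform bit if $z=z_\lambda$, and $0$ otherwise. The oracle consists of $G$ and an unrelativized PSPACE-complete language. The class is $f_u(z,x)=G(z,u,x)$, and $D$ is uniform on $\{z_\lambda\}\times\{0,1\}^\lambda$.

Run a learner and evaluate its hypothesis at two fresh points, in total time $T$. Now resample the row $G(z_\lambda,u,\cdot)$ in the oracle while keeping the target unchanged. The modified run is independent of $u$, so it touches that row with probability at most $T2^{-\lambda}$. In this run, the target's value at the first fresh point is an unseen uniform bit, independent of its value at the second, except with probability $(T+1)2^{-\lambda}$. Thus $\mathrm E[\mathrm{corr}^2]\le(3T+1)2^{-\lambda}$, averaged over the oracle. By Markov's inequality and the Borel–Cantelli lemma, almost surely every learner fails.

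Next let $g$ be an oracle function that takes polynomial time $T\ge m$ at security parameter $m$. The inverter reads all of $G$ for $\lambda\le4\log_2T$. Let $g'$ be $g$ with the rest of $G$ replaced by zeros. Using PSPACE, the inverter samples an almost uniform preimage of its challenge under $g'$.

Let $B$ be the set of inputs on which $g'$ queries one of the longer secret prefixes. Its expected density is at most $T^{-3}$, so almost surely its density is at most $1/10$ for all large $m$. Outside $B$, the functions $g$ and $g'$ agree. For uniform $r$, a uniform preimage of $g'(r)$ is itself uniform, so both avoid $B$ with probability at least $4/5$. The inverter therefore succeeds with probability at least $1/2$. There are countably many $g$, so almost surely no io-OWF exists. ∎

## Appendix C. HeurPAC Learning with Small Dispersion

We prove Theorem 5. As in Kearns and Li (1993), we keep the sample small enough that the irregularity of the noise costs only a polynomial factor. Put $\tau=\min\{1/54,K\ln s/s\}$ and
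$$\ell=\Big\lceil54K\ln s+4\ln\frac2{\delta\eta}\Big\rceil,\qquad m=\Big\lceil\frac{8(s+\ell)}{\epsilon b^2}\Big\rceil .$$

For a tuple $X$ of $m$ points and $0\le w\le m$, define $g_{X,w}(u,i)=f_u(X)\oplus e_{w,i}$. Here $0\le i<2^m$, and $e_{w,i}$ is the weight-$w$ string of length $m$ with lexicographic index $i\bmod\binom mw$. Each weight-$w$ string occurs with at least half of its uniform probability. Since $e^\ell$ is polynomial in $s,1/\delta,1/\eta$, Fact 1(a) gives an efficient inverter with failure probability $e^{-\ell}/2$.

The learner draws $m$ examples and flips each label again with probability $1/4$, which changes the reliability to $c/2$. It runs the inverter on the labels for every $w$. It outputs the concept $u'$ found at the smallest successful $w$.

First suppose that the reliability were the constant $\bar c/2$. Given the number of flips, the flip pattern is uniform and independent of $(u,X)$. So, except with probability $e^{-\ell}$, the output $u'$ has no more disagreements with the labels than $u$ has. A fixed concept with error $p>\epsilon$ has this property with probability at most
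$$\Big(1-p+p\sqrt{1-\bar c^2/4}\Big)^m\le e^{-\epsilon b^2m/8}\le e^{-s-\ell},$$
by the Chernoff bound. After a union bound, the failure probability is at most $2e^{-\ell}$.

For one example, the likelihood ratio of the actual experiment to this constant-reliability experiment has second moment
$$1+\frac{\mathrm{Var}[c]/4}{1-\bar c^2/4}\le1+3\tau\epsilon b^2.$$
Since $m\le9(s+\ell)/(\epsilon b^2)$, Cauchy–Schwarz bounds the actual failure probability, averaged over $u$, by
$$\big(2e^{-\ell+27\tau(s+\ell)}\big)^{1/2}\le\big(2s^{27K}e^{-\ell/2}\big)^{1/2}\le\delta\eta.$$
Markov's inequality completes the proof. ∎

## Appendix D. Hardness with Large Dispersion

### D.1. An Oracle That Accepts Complaints

Every oracle query has a *rank* $m\ge2$. We read a string $C\in\{0,1\}^m$ as a circuit with at most $m$ inputs and $m$ gates, whose oracle gates have rank at most $\sqrt m$. Ill-formed strings denote the constant $0$. Any circuit has such a description after polynomial padding. There are four kinds of queries of rank $m$.

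- $\mathsf{Eval}(u,x)$, for $u,x\in\{0,1\}^m$, returns a bit.
- $\mathsf{Noise}(k,x)$, for $k,x\in\{0,1\}^m$, returns a multiple of $2^{-m}$ in $[-1,1]$.
- $\mathsf{Solve}(C)$, for $C\in\{0,1\}^m$, returns an assignment or $\bot$.
- $\mathsf{Appeal}(C_0,r_0,C)$, for $C_0,C\in\{0,1\}^m$, is defined next.

Call $(C_0,r_0)$ a *complaint* if $r_0$ satisfies $C_0$ but $\mathsf{Solve}(C_0)$ does not. Given a complaint, $\mathsf{Appeal}$ returns the first satisfying assignment of $C$, if there is one. In all other cases it returns $\bot$. By recursion on the rank, the first three kinds of queries determine $\mathsf{Appeal}$. Our class is $f_u(x)=\mathsf{Eval}(u,x)$.

**Lemma 8** *For every choice of $\mathsf{Eval}$, $\mathsf{Noise}$ and $\mathsf{Solve}$, no AIOWF exists.*

**Proof** Given an auxiliary-input function $g$, let $C_{z,y}(r)$ test whether $g_z(r)=y$. Pad it to a rank that depends only on $|z|$. To invert $y$, first try $\mathsf{Solve}(C_{z,y})$. If this fails, draw a uniform $r_0$ and try $\mathsf{Appeal}(C_{z,g_z(r_0)},r_0,C_{z,y})$.

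If the first attempt fails with probability $p$, then the second presents a complaint with probability $p$, independently. For every $z$, the success probability is $1-p+p^2\ge3/4$. ∎

### D.2. Ideal Worlds

Fix a polynomial-time learner $L$ and a large $n$, and put $N=2^n$. Suppose that all answers of rank below $n$ are fixed. None of our bounds depends on these answers.

A *table* $Q$ has $N$ rows $Q_u\in\{0,1\}^N$. The *ideal world* $W_Q$ keeps the fixed answers below rank $n$. From rank $n$ on, it answers as follows.

- $\mathsf{Eval}(u,x)=Q_u(x)$ at rank $n$, and $0$ above it.
- $\mathsf{Noise}$ returns $0$, and $\mathsf{Appeal}$ returns $\bot$.
- $\mathsf{Solve}(C)$ returns the first assignment satisfying $C$ under $W_Q$, or $\bot$ if there is none. We denote this answer by $W_Q(C)$.

In particular, $W_Q$ has no complaint of rank at least $n$.

The *tester* receives $Y\in\{0,1\}^N$ and an oracle. It runs $L$ on uniform examples $(x,Y(x))$ and evaluates the hypothesis at two fresh uniform points $x_1,x_2$. It never forwards a query $\mathsf{Appeal}(C_0,r_0,C)$ of rank at least $n$. Instead, it evaluates $C_0(r_0)$, asks $\mathsf{Solve}(C_0)$, evaluates $C_0$ on any assignment returned, and continues with the answer $\bot$. Gates met in these evaluations are treated in the same way.

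By induction, a query of rank $m$ causes at most $m^4$ queries, since $1+2m(\sqrt m)^4\le m^4$ for $m\ge3$. Choose a polynomial $T=T(n)$ that bounds the tester's number of examples, its number of queries, their ranks, and the base-two logarithm of the number of possible query–answer pairs. From now on, $C$ ranges over its possible $\mathsf{Solve}$ queries of rank at least $n$.

Fix $Y$ and the tester's coins. Let $Q'$ be $Q$ with a fixed, possibly empty, set of rows overwritten by fixed values. Call a set of tables *simple* if it has the form
$$\{Q:\text{the tester asks }C\text{ under }W_Q,\text{ and }(W_Q(C),W_{Q'}(C))\text{ satisfies a given condition}\}.$$

**Lemma 9** *There is a polynomial $t=t(n)\ge1$ with the following property. Let $A$ be simple, let $Q$ be uniform, and partition the rows into blocks. If $Q^B$ is $Q$ with block $B$ resampled, then*
$$\sum_B\Pr[Q\in A,\ Q^B\notin A]\le t\Pr[Q\in A]+2^{-T}/N.$$

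**Proof** Consider the predicate that a given query has a given answer, as a function of $Q$. Unless the query is a $\mathsf{Solve}$ query of rank $m\ge n$, this predicate is a constant or a literal. For such a query, "$r$ satisfies $C$" is an OR, over answer sequences, of ANDs of predicates of rank at most $\sqrt m$. Being the first satisfying assignment, or having none, is an AND of these statements and their negations.

Each step of this recursion adds constant depth and multiplies the size by $2^{\mathsf{poly}(n)}$. A constant number of square roots takes $T$ below $n$. One more OR over the tester's transcripts shows that $1_A$ has constant depth and size $2^{\mathsf{poly}(n)}$.

Now $\Pr[Q\in A,Q^B\notin A]$ is the sum of $\widehat{1_A}(S)^2$ over the sets $S$ of entries that meet $B$. Summing over $B$ counts each $S$ at most $\min\{|S|,N\}$ times. Apply Parseval's identity to $|S|\le t$ and Fact 6 to $|S|>t$, for a large enough polynomial $t$. ∎

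Apply the lemma, with single rows as blocks, to the sets defined by "the tester asks $C$ and $W_{Q'}(C)=a$." Their probabilities sum to at most $T$ over $(C,a)$. Hence
$$\sum_{u,C}\Pr\big[\text{the tester asks }C\text{ under }W_Q,\text{ and resampling }Q_u\text{ changes }W_{Q'}(C)\big]\le2tT.\tag{2}$$

### D.3. A Hypercontractive Inequality

Let $\bar c$, $V$ and $\Delta=V/\bar c^2$ be the mean, variance and dispersion of $\mathcal N_n$, and put $\gamma=\min\{\Delta,1\}/34$. For $X\in\{0,1\}^N$ and $c\in[-1,1]^N$, let $P_c(X)$ be the distribution obtained by flipping each $X_i$ independently with probability $(1-c_i)/2$. Write $P_cf(X)=\mathrm E_{Y\sim P_c(X)}f(Y)$.

**Lemma 10** *Let $X$ be uniform and, independently, $c\sim\mathcal N_n^N$. If $f,g\ge0$ and the support of $g$ has density $\mu$, then*
$$\mathrm E_{X,c}\min\{P_cf(X),g(X)\}\le\mu^\gamma\sqrt{\mathrm Ef\cdot\mathrm Eg}.$$

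**Proof** Put $r=1+\min\{\Delta,1\}/16$ and $\Psi f(X)=\mathrm E_c\sqrt{P_cf(X)}$. We show, in every dimension, that
$$\|\Psi f\|_{2r}\le\sqrt{\mathrm Ef}.\tag{3}$$

In dimension one, normalize $f(Y)=1+a(-1)^Y$ with $|a|\le1$, so that $P_cf=1\pm ac$. The function $\sqrt{1+z}+z^2/(16\sqrt2)$ is concave on $[-1,1]$. By Jensen's inequality,
$$\mathrm E_c\sqrt{1\pm ac}\le\sqrt{1\pm a\bar c}-\frac{a^2V}{16\sqrt2}\le\sqrt{1\pm a\bar c}\,\Big(1-\frac{a^2V}{32}\Big).$$
Bernoulli's inequality gives $(1+z)^r\le(1+z)(1+(r-1)z)$. So the average of $(1\pm a\bar c)^r$ over the two signs is at most $1+(r-1)a^2\bar c^2\le1+a^2V/16$. Therefore
$$\|\Psi f\|_{2r}^2\le(1-a^2V/32)^2(1+a^2V/16)\le1.$$

For the induction step, write $X=(X_1,X')$ and define
$$f_{X_1,c_1}(Y')=\mathrm E_{Y_1\sim P_{c_1}(X_1)}f(Y_1,Y'),\qquad\bar f(Y_1)=\mathrm E_{Y'}f(Y_1,Y').$$
Then $\Psi f(X_1,\cdot)=\mathrm E_{c_1}\Psi f_{X_1,c_1}$. The triangle inequality and the induction hypothesis give
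$$\|\Psi f(X_1,\cdot)\|_{2r}\le\mathrm E_{c_1}\sqrt{\mathrm Ef_{X_1,c_1}}=\Psi\bar f(X_1).$$
The one-dimensional case now yields (3).

Finally, a minimum is at most the geometric mean. By Hölder's inequality, the left side of the lemma is at most
$$\mathrm E[\Psi f\cdot\sqrt g]\le\|\Psi f\|_{2r}\,\|\sqrt g\|_2\,\mu^{1/2-1/(2r)},$$
and $1/2-1/(2r)\ge\gamma$. ∎

### D.4. One Solver for All Targets

Draw independent uniform tables $R,R',R''$ and an independent $c\sim\mathcal N_n^N$. The concepts will be the rows of $R$. Write $Q[A\leftarrow R']$ for $Q$ with the rows in $A$ copied from $R'$, and put $R^u=R[u\leftarrow R']$.

Let $\nu_C(Y,Q)$ be the probability that the tester asks $C$, given $Y$ and $W_Q$. Define
$$w_u(C)=\mathrm E_{Y\sim P_c(R_u)}\,\nu_C(Y,R^u),\qquad w(C)=\sum_uw_u(C).$$
For each $C$, choose a row $u$ with probability $w_u(C)/w(C)$ and set $\mathsf{Solve}(C)=W_{R^u}(C)$. Set it to $\bot$ if $w(C)=0$.

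For a random target $v$, the expected number of the tester's queries on which this solver differs from the ideal world $W_{R^v}$ is
$$\Lambda=\frac1N\sum_{v,C}w_v(C)\,\mathbf 1[\mathsf{Solve}(C)\ne W_{R^v}(C)].$$

**Lemma 11** $\mathrm E\Lambda=O(t^2T\,N^{-\gamma/3})$.

**Proof** We repeatedly use the following observation. Conditioned on $c$, $R'$, $R''$ and all rows of $R$ other than $R_v$, a sample $Y\sim P_c(R_v)$ is uniform.

*Step 1: conflicts between two targets.* Define
$$D_u(C,Q)=\mathbf 1[W_Q(C)\ne W_{Q[u\leftarrow R']}(C)],\qquad b_{uv}(C)=w_v(C)D_u(C,R^v)\quad(u\ne v).$$
Since $R^v[u\leftarrow R']=R^u[v\leftarrow R']$, we have
$$\mathbf 1[W_{R^u}(C)\ne W_{R^v}(C)]\le D_u(C,R^v)+D_v(C,R^u).$$
We suppress the argument $C$ when it is clear. By symmetry in $u$ and $v$,
$$\mathrm E\Lambda\le\frac2N\sum_{u,C}\mathrm E\Big[\frac{w_u\sum_{v\ne u}b_{uv}}w\Big]\le\frac2N\sum_{u,C}\mathrm E\min\Big\{w_u,\sum_{v\ne u}b_{uv}\Big\}.\tag{4}$$
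The last step holds because both factors in the numerator are at most $w$.

Let $a_{uC}=\mathrm E[\nu_C(Y,Q)D_u(C,Q)]$, where $Y,Q,R'$ are independent and uniform. By (2),
$$\sum_{u,C}a_{uC}\le2tT.\tag{5}$$

*Step 2: grouping the targets.* Partition the rows into equal groups $G_1,\dots,G_J$, where $J$ is a power of two with $N^{\gamma/3}\le J\le2N^{\gamma/3}$. Put $R^{(j)}=R[G_j\leftarrow R'']$. For $v\in G_j$ and $u\notin G_j$, let
$$\tilde b_{uv}=D_u(C,R^{(j)})\,\mathrm E_{Y\sim P_c(R_v)}\,\nu_C(Y,R^{(j)}).$$
If $u$ and $v$ share a group, let $\tilde b_{uv}=0$. In that case $\mathrm E(b_{uv}-\tilde b_{uv})_+=a_{uC}$.

Otherwise, $R^{(j)}$ is the uniform table $Q=R^v$ with $G_j$ resampled. By convexity of the positive part,
$$\mathrm E(b_{uv}-\tilde b_{uv})_+\le\Pr[Q\in A,\ Q^{G_j}\notin A],$$
where $A$ is the set of tables for which the tester asks $C$ and $D_u(C,Q)=1$. This set is simple once $Y$, the coins and $R'_u$ are fixed, and its average measure is $a_{uC}$. Lemma 9, with the groups as blocks, and (5) give
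$$\frac1N\sum_{C}\sum_{u\ne v}\mathrm E(b_{uv}-\tilde b_{uv})_+\le\frac1J\sum_{u,C}\Big((t+1)a_{uC}+\frac{2^{-T}}N\Big)\le\frac{5t^2T}J.\tag{6}$$
For $u\notin G_j$, put $B_{uj}=\sum_{v\in G_j}\tilde b_{uv}$. Then
$$\min\Big\{w_u,\sum_{v\ne u}b_{uv}\Big\}\le\sum_{v\ne u}(b_{uv}-\tilde b_{uv})_++\sum_{j:\,u\notin G_j}\min\{w_u,B_{uj}\}.\tag{7}$$

*Step 3: one target against one group.* Fix $C$ and $u\notin G_j$. Condition on $R'$, $R''$ and the rows of $R$ outside $G_j\cup\{u\}$, and write $X=R_u$. For fixed $X$ and $c$, average over the rows of $R$ in $G_j$.

- The average of $w_u$ is $P_cf(X)$, where $f(Y)$ is the average of $\nu_C(Y,R^u)$. The function $f$ depends on neither $X$ nor $c$.
- The table $R^{(j)}$ does not involve the averaged rows, and the noisy copy of each such row is uniform. So the average of $B_{uj}$ is
$$g(X)=\frac NJ\,D_u(C,R^{(j)})\,\mathrm E_{Y\text{ uniform}}\,\nu_C(Y,R^{(j)}),$$
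which does not depend on $c$.

Let $\mu=\Pr_X[D_u(C,R^{(j)})=1]$. Since the minimum is concave, the conditional expectation of $\min\{w_u,B_{uj}\}$ is at most $\mathrm E_{X,c}\min\{P_cf(X),g(X)\}$. If $\mu\le N^{-1/2}$, apply Lemma 10. Otherwise, bound this expectation by $\mathrm Ef$. In both cases it is at most
$$N^{-\gamma/2}\sqrt{\mathrm Ef\cdot\mathrm Eg}+N^{1/2}\mu\,\mathrm Ef.\tag{8}$$

*Step 4: summation.* Remove the conditioning, sum (8) over $u,j,C$, and divide by $N$. We have
$$\frac1N\sum_{u,j,C}\mathrm Ew_u\le JT,\qquad\frac1N\sum_{u,j,C}\mathrm EB_{uj}\le\sum_{u,C}a_{uC}\le2tT.$$
By Cauchy–Schwarz, the first term of (8) contributes at most $N^{-\gamma/2}T\sqrt{2tJ}$.

For the second term, put $Q=R^u$ and $Q'=Q[G_j\leftarrow R'']$. The expectation of $\mu\,\mathrm Ef$ is the probability that the tester, with uniform $Y$, asks $C$ under $W_Q$, and that resampling $Q_u$ changes $W_{Q'}(C)$. For each $j$, inequality (2) bounds the sum over $u,C$ by $2tT$. So this term contributes at most $2tTJN^{-1/2}$.

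Together with (4), (6) and (7), we obtain
$$\mathrm E\Lambda\le2\Big(\frac{5t^2T}J+N^{-\gamma/2}T\sqrt{2tJ}+\frac{2tTJ}{\sqrt N}\Big)=O(t^2TN^{-\gamma/3}).\qquad∎$$

### D.5. Proofs of Theorem 6 and Corollary 7

Define the real oracle on ranks $n$ through $T$ as follows. At rank $n$, let $\mathsf{Eval}(u,x)=R_u(x)$. Draw a uniform $\kappa(n)$-bit key $k^*$, padded with zeros, and let $\mathsf{Noise}(k^*,x)=c(x)$. All other $\mathsf{Eval}$ and $\mathsf{Noise}$ answers are $0$. Use the solver of Appendix D.4, with $\bot$ on the remaining queries. These choices determine $\mathsf{Appeal}$.

Draw a uniform target $v$ and $Y\sim P_c(R_v)$. Labelling examples by $Y$ simulates the noise exactly unless a point repeats, which has probability at most $T^2/N$. Run the tester under $W_{R^v}$. One of its queries has a different real answer only in the following cases.

- It evaluates row $v$. This has probability at most $T/N$, since the distribution of $(Y,R^v)$ does not depend on $v$.
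- It contains the key $k^*$. This has probability at most $T2^{-\kappa}$.
- It is a $\mathsf{Solve}$ query counted by $\Lambda$. This has probability at most $\mathrm E\Lambda$.

Suppose none of these occurs. By induction on the rank, every $\mathsf{Appeal}$ query that the tester withheld has real answer $\bot$. Indeed, the evaluations that check its complaint proceed identically in both worlds, and the ideal world has no complaint of that rank. Hence the real execution of $L$ produces the same values $h(x_1),h(x_2)$ as the ideal execution.

Let $\sigma=(-1)^{h(x_1)+R_v(x_1)+h(x_2)+R_v(x_2)}$. Its expectation in the real experiment is $\mathrm E[\mathrm{corr}(h,f_v)^2]$. In the ideal experiment, $R_v(x_1)$ is a uniform bit independent of the other three terms, unless $x_1$ equals $x_2$ or an example. Therefore
$$\mathrm E[\mathrm{corr}(h,f_v)^2]\le\frac{T+1}N+2\Big(\frac{T^2+T}N+T2^{-\kappa}+\mathrm E\Lambda\Big)=n^{-\omega(1)},$$
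by Lemma 11 and $\gamma n=\omega(\log n)$.

The mean and variance of $\mathcal N_n$ are at least inverse polynomial. By Hoeffding's inequality applied to $c$ and $c^2$, the mean and dispersion of $c$ are within a factor $1\pm1/n$ of those of $\mathcal N_n$, with probability $1-o(1)$. By Markov's inequality, we can fix the oracle and $c_n=c$ so that this holds and $\mathrm E[\mathrm{corr}^2]$ is at most twice the bound above.

It remains to treat all learners. At stage $i$, let $L$ choose one of the first $i$ oracle machines at random and run it for $n^i$ steps. Choose $n=n_i$ above all ranks fixed so far, and large enough that the resulting bound is at most $n^{-i}/i$. Set all undefined $\mathsf{Eval}$, $\mathsf{Noise}$ and $\mathsf{Solve}$ answers below rank $n_i$ to $0$ or $\bot$, and apply the construction. Later stages do not affect this execution.

Each polynomial-time machine then has $\mathrm E[\mathrm{corr}^2]\le n_i^{-i}$ for all large $i$. This gives item 3 of Theorem 6 with $I=\{n_1,n_2,\dots\}$. Item 2 holds with advice $k^*$, and item 1 is Lemma 8. ∎

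For Corollary 7, Massart noise with $\beta\le1/3$ has $c(x)\in[1-2\beta,1]$. Hence $\Delta\le9\beta^2$, and Theorem 5 applies with $b=1/3$. For the lower bound, round $\beta$ down to a multiple of $2^{-n}$ and let $\mathcal N_n$ be uniform on $\{1-2\beta,1\}$. Its dispersion is at least $\beta^2=\omega(\log n/n)$, so Theorem 6 applies. ∎
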